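\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Bergstr\"om's inequality between volume and entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergstr\"om's determinant inequality has a true analogue for Shannon entropy and a false one for volume. R\'enyi entropies interpolate between the two. For two independent log-concave vectors in $\R^n$ and marginals of codimension $k$, we determine the best constant in the R\'enyi version, up to universal factors, at every order $p\in[0,\infty]$. It is $(1+\eps^4)^{-1}$, where $\eps=\sqrt{n/k}\,|p-1|/(p+1)$. For hyperplane marginals, the inequality is therefore dimension-free exactly when $|p-1|=O(n^{-1/2})$. For $p\ge1/2$ the bound holds with any number of summands. We also show that the false inequality of Dembo, Cover and Thomas for the ratio of volume to surface area of convex bodies becomes true with the best constant $(2+o(1))/n$, and with the best constant $3/4$ in $\R^3$.
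\end{abstract}

\section{Introduction}

Many inequalities for determinants have one counterpart for volume and another for entropy \cite{DCT}. Minkowski's determinant inequality, for example, corresponds to the Brunn--Minkowski inequality and to the entropy power inequality (EPI). The two counterparts behave differently for the following result, due to Bergstr\"om for $k=1$ and to Ky Fan in general.

\begin{theorem}\cite{Berg,Fan}\label{thm:fan}
Let $1\le k<n$, and let $A'$ denote the upper left $(n-k)\times(n-k)$ block of $A$. Then $A\mapsto(\det A/\det A')^{1/k}$ is superadditive on positive definite $n\times n$ matrices.
\end{theorem}

For convex bodies $K,L\subset\R^n$ and the projection $P$ onto the first $n-1$ coordinates, the corresponding statement would be
\begin{equation}\label{eq:proj}
\frac{|K+L|}{|P(K+L)|}\ge\kappa\left(\frac{|K|}{|PK|}+\frac{|L|}{|PL|}\right)
\end{equation}
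with $\kappa=1$. This is a theorem of Bonnesen in the plane, and it fails for $n\ge3$; see \cite{FGM,FMMZ}.

Fradelizi, Gavalakis and Rapaport showed that the entropic statement holds in all dimensions. To cover both cases, let $h_p$ be the R\'enyi entropy of order $p$, let $X'$ consist of the first $n-k$ coordinates of a random vector $X$, and put
\[
Q_p(X)=\exp\Big(\frac2k\big(h_p(X)-h_p(X')\big)\Big).
\]

\begin{theorem}\cite{FGR}\label{thm:fgr}
If $X,Y$ are independent and the entropies involved are finite, then $Q_1(X+Y)\ge Q_1(X)+Q_1(Y)$.
\end{theorem}

If $k=1$ and $X$ has support $K$, then $Q_0(X)=(|K|/|PK|)^2$. Superadditivity fails for this squared quotient as well, since the quotient can decrease under Minkowski addition. It is natural to ask where, between the orders $1$ and $0$, the inequality is lost, and by how much. Gaussian vectors give no indication: by Theorem~\ref{thm:fan} they satisfy it at every order $p>0$. For arbitrary densities it fails, with any constant, at every finite order $p\ne0,1$ (Remark~\ref{rem:last}).

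We answer the question for log-concave vectors. Let $c_p(n,k)$ be the largest constant such that
\begin{equation}\label{eq:def}
Q_p(X+Y)\ge c_p(n,k)\big(Q_p(X)+Q_p(Y)\big)
\end{equation}
for all independent log-concave $X,Y$ in $\R^n$, assumed bounded when $p=0$. Set
\[
\delta=\frac{|p-1|}{p+1},\qquad \eps=\delta\sqrt{\frac nk},
\]
with $\delta=1$ for $p=\infty$. Our main result, contained in Theorems~\ref{thm:main} and~\ref{thm:sharp}, is that
\begin{equation}\label{eq:main}
\frac{c}{1+\eps^4}\le c_p(n,k)\le\frac{C}{1+\eps^4}\qquad(1\le k<n,\quad 0\le p\le\infty),
\end{equation}
with universal $c,C>0$. For $k=1$, every fixed order $p\ne1$ thus loses a factor of order $n^2$, as volume does, and a dimension-free constant survives only in a window of width $n^{-1/2}$ around Shannon entropy. We also prove that, as $n/k\to\infty$, the constant tends to $1$ if and only if $\eps\to0$. For $p\ge1/2$ the lower bound holds for any number of summands.

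R\'enyi versions of the ordinary EPI show no such transition. They hold with dimension-free constants for $p>1$, by Bobkov and Chistyakov \cite{BC}, and for log-concave vectors and $0<p<1$, by Marsiglietti and Melbourne \cite{MM}; see \cite{DU} on their sharpness. These results do not control the quotient $Q_p$. The proof of Theorem~\ref{thm:fgr} does not carry over either, because for $p\ne1$ the difference $h_p(X)-h_p(X')$ can increase under further conditioning. Our argument measures this increase. It uses the convexity behind the concentration of information content \cite{BM,FMW}, and ends with the conditioning step of \cite{FGR}.

For volumes we obtain more precise information. Dembo, Cover and Thomas \cite{DCT} asked whether the ratio of volume to surface area is superadditive. V.~Milman asked more generally whether the intrinsic volumes satisfy
\begin{equation}\label{eq:milman}
\frac{V_j(K+L)}{V_{j-1}(K+L)}\ge\kappa\left(\frac{V_j(K)}{V_{j-1}(K)}+\frac{V_j(L)}{V_{j-1}(L)}\right)
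\end{equation}
with $\kappa=1$; the first question is the case $j=n$. Fradelizi, Giannopoulos and Meyer \cite{FGM} proved that this holds exactly for $j\le2$. The order of the best constant in \eqref{eq:proj} can be read from known facts. Comparing $|K|/|PK|$ with the longest vertical chord of $K$ gives $\kappa=1/n$, and the extremal examples for the local Loomis--Whitney inequalities \cite{FGM,AAGJV} rule out anything larger than about $4/n$. In Theorem~\ref{thm:vol} we show that the best constant is $(2+o(1))/n$. The best constant in \eqref{eq:milman} is $(2+o(1))/j$ as $j\to\infty$, uniformly in $n\ge j$, and it is $3/4$ for $j=3$. The general lower bound comes from the reverse Khovanskii--Teissier inequality \cite{LX,JL}.

\vspace{0.4cm}
\noindent{\bf Notation.} Throughout, $d=n-k\ge1$ and $X=(X',X'')\in\R^d\times\R^k$. A log-concave vector is one with a log-concave density, which we take upper semicontinuous. Convex bodies have nonempty interior, and $|\cdot|$ is volume in the appropriate dimension. We write $q_p=\sqrt{Q_p}$. The power mean $(\int\varphi^t\,d\nu)^{1/t}$ is denoted by $M_t(\varphi;\nu)$, and $M_0$ is the geometric mean. The letters $c,C$ stand for positive universal constants that may change from line to line. Standard facts on log-concave functions are collected in the Appendix.

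\section{R\'enyi entropy inequalities}

The R\'enyi entropy of a vector with density $f$ is
\[
h_p(X)=\frac1{1-p}\log\int f^p,
\]
with $h_0=\log|\{f>0\}|$, $h_1=-\int f\log f$ and $h_\infty=-\log\|f\|_\infty$. For log-concave $X$ it is continuous in $p\in(0,\infty]$, and also at $0$ if $X$ is bounded.

To a log-concave density $f$ on $\R^d\times\R^k$ we attach
\[
F(x)=\int f(x,w)\,dw,\qquad f^*(x)=\sup_wf(x,w),\qquad \sigma(x)=\frac{F(x)}{f^*(x)},
\]
with $0/0=0$. The functions $F$ and $f^*$ are log-concave and integrable, and they are positive on the same set up to a null set. Let $H_p(x)$ be the R\'enyi entropy of $X''$ given $X'=x$, and let $\nu_p$ be the probability measure with density proportional to $F^p$. By Fubini's theorem,
\begin{equation}\label{eq:mean}
q_p(X)^k=M_{1-p}\big(e^{H_p};\nu_p\big),\qquad 0<p<\infty .
\end{equation}
We first compare this mean with a quotient of two norms.

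\begin{lemma}\label{lem:norms}
Let $X$ be log-concave and $1/2\le p<\infty$. Then
\begin{equation}\label{eq:revholder}
\|F\sigma\|_p\,\|f^*\|_p\le4^k\|F\|_p^2 .
\end{equation}
Moreover, both $q_p(X)^k$ and $\exp\int H_1\,d\nu_p$ lie between $\|F\|_p/\|f^*\|_p$ and $16^k\|F\|_p/\|f^*\|_p$.
\end{lemma}

\begin{proof}
If $f^*(y)>0$, log-concavity gives
\[
f\Big(\frac{x+y}2,\frac{v+w}2\Big)\ge\sqrt{f(x,v)f(y,w)}\ge\sqrt{\frac{f(x,v)}{f^*(y)}}\,f(y,w).
\]
Integrating in $w$ and maximizing in $v$, we get
\[
F\Big(\frac{x+y}2\Big)\ge2^{-k}\sqrt{f^*(x)\,F(y)\sigma(y)}.
\]
The Pr\'ekopa--Leindler inequality for the $p$-th powers yields \eqref{eq:revholder}.

We have $M_{-p}(\sigma;\nu_p)=\|F\|_p/\|f^*\|_p$, so \eqref{eq:revholder} says that $M_p(\sigma;\nu_p)\le4^kM_{-p}(\sigma;\nu_p)$. For $t\ge1/2$, monotonicity in the order and \eqref{eq:A2} give
\[
\sigma\le e^{H_t}\le e^{H_{1/2}}\le4^k\sigma .
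\]
Since both $1-p$ and $0$ belong to $[-p,p]$, the claim follows from \eqref{eq:mean} and the monotonicity of power means.
\end{proof}

Ratios of $L^1$ norms are unchanged by convolution with a density. The next lemma gives the cost of passing from $L^p$ to $L^1$ and back.

\begin{lemma}\label{lem:transfer}
Let $(s,x)\mapsto\psi_s(x)$ be log-concave on $[0,\infty)\times\R^d$, with $\psi_s\le\psi_0$ and $0<\int\psi_0<\infty$. For $0<a<\infty$ put
\[
R_a(s)=\log\frac{\|\psi_0\|_a}{\|\psi_s\|_a}\in[0,\infty].
\]
Then $R_a$ is convex and nondecreasing, and $R_a(0)=0$. If $1/2\le p<\infty$ and $(a,b)$ is $(1,p)$ or $(p,1)$, then
\[
R_a(s/2)\le3R_b(s)+75\,d\delta^2 .
\]
\end{lemma}

\begin{proof}
Convexity is Pr\'ekopa's theorem, and monotonicity follows because $R_a\ge0=R_a(0)$. Normalize so that $\sup\psi_0=1$, and write $Z(a)=\int\psi_0^a$.

Suppose first that $\delta\le1/5$. Then $p\in[2/3,3/2]$ and $|1-a/b|\le5\delta/2\le1/2$. The Cauchy--Schwarz inequality and $\psi_s\le\psi_0$ give
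\[
\Big(\int\psi_s^b\Big)^2\le Z(2b-a)\int\psi_s^a .
\]
Hence, by \eqref{eq:A1},
\begin{align*}
aR_a(s)-2bR_b(s)&\le\log\frac{Z(a)Z(2b-a)}{Z(b)^2}\\
&\le-d\log\Big(1-\Big(1-\frac ab\Big)^2\Big)\le\frac{25}3\,d\delta^2
\end{align*}
whenever $R_b(s)$ is finite. So $R_a(s)\le3R_b(s)+13\,d\delta^2$.

Now suppose that $\delta>1/5$, and let $\mu=\sup\psi_s$. From $\psi_{s/2}(\frac{x+y}2)\ge\sqrt{\psi_s(x)}\,\psi_0(y)$ we obtain
\[
\|\psi_{s/2}\|_a\ge2^{-d/a}\sqrt\mu\,\|\psi_0\|_a .
\]
On the other hand, $\int\psi_s^b\le\mu^{b/2}Z(b/2)\le2^d\mu^{b/2}Z(b)$ by \eqref{eq:A2}. Eliminating $\mu$ gives
\[
R_a(s/2)\le R_b(s)+d\Big(\frac1a+\frac1b\Big)\log2\le R_b(s)+3d,
\]
and $3d\le75\,d\delta^2$.
\end{proof}

We apply this to the decreasing rearrangement of $f$ along the fibres. From now on, $\psi_s(x)$ is the supremum of all $r>0$ for which $\{w:f(x,w)\ge r\}$ is nonempty and has volume at least $s^k$, and it is $0$ if there is no such $r$. By the Brunn--Minkowski inequality in $\R^k$, $\psi$ is jointly log-concave. It is nonincreasing in $s$, and
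\begin{equation}\label{eq:layer}
\psi_0=f^*,\qquad F=\int_0^\infty\psi_s\,d(s^k),\qquad F\ge s^k\psi_s .
\end{equation}

\begin{lemma}\label{lem:key}
Let $X$ be log-concave, let $G$ be a log-concave density on $\R^d$, and let $1/2\le p<\infty$. Then
\[
\frac{\|F*G\|_p}{\|f^**G\|_p}\ge\Big(\frac{c\,q_p(X)}{1+\eps^2}\Big)^k .
\]
\end{lemma}

\begin{proof}
Put $s=\frac1{26}(\|F\|_p/\|f^*\|_p)^{1/k}$, so that $s\ge c\,q_p(X)$ by Lemma~\ref{lem:norms}. We claim that $R_p(s)\le k$. Otherwise convexity gives $R_p(js)\ge jk$ for all integers $j\ge0$. By \eqref{eq:layer}, $F\le s^k\sum_{j\ge0}(j+1)^k\psi_{js}$. The functional $\|\cdot\|_p^{1/2}$ is subadditive for $p\ge1/2$, and $(j+1)e^{-j}\le1$. Therefore
\[
\frac{\|F\|_p}{\|f^*\|_p}\le s^k\Big(\sum_{j\ge0}\sqrt{(j+1)e^{-j}}\Big)^2\le25s^k,
\]
contrary to the choice of $s$.

The family $\psi_s*G$ also satisfies the hypotheses of Lemma~\ref{lem:transfer}. Denote the corresponding functions by $\widetilde R_a$, and note that $\widetilde R_1=R_1$. Two applications of that lemma give
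\[
\widetilde R_p(s/4)\le3R_1(s/2)+75\,d\delta^2\le9R_p(s)+300\,d\delta^2\le300\,k(1+\eps^2).
\]
By convexity, $\widetilde R_p(t)\le k$ for $t=s/(1200(1+\eps^2))$. Using \eqref{eq:layer} again,
\[
\|F*G\|_p\ge t^k\|\psi_t*G\|_p\ge(t/e)^k\|f^**G\|_p . \qedhere
\]
\end{proof}

\begin{theorem}[R\'enyi analogue of Bergstr\"om's inequality]\label{thm:main}
Let $X_1,\dots,X_m$ be independent log-concave vectors in $\R^n$ and let $p\in[0,\infty]$. Assume that $p\ge1/2$ or $m=2$, and that the vectors are bounded if $p=0$. Then
\[
Q_p(X_1+\dots+X_m)\ge\frac{c}{1+\eps^4}\sum_{i=1}^mQ_p(X_i).
\]
\end{theorem}

\begin{proof}
The orders $0$ and $\infty$ follow by taking limits, and we may assume $m\ge2$.

\medskip\noindent\emph{The case $1/2\le p<\infty$.}
Let $S=\sum X_i$, and let $F_i,f_i^*,\sigma_i$ be attached to $X_i$. Write $G_i$ for the density of $\sum_{l\ne i}X_l'$, so that $S'$ has density $U=F_i*G_i$. Put $\lambda_i=Q_p(X_i)/\sum_lQ_p(X_l)$.

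Given $X_1',\dots,X_m'$, the vectors $X_i''$ are independent, and the entropy of $X_i''$ is at least $\log\sigma_i(X_i')$. We use the EPI in the form $h_1(\sum W_i)\ge\sum\lambda_ih_1(W_i/\sqrt{\lambda_i})$. Since conditioning reduces Shannon entropy, for almost every $z$ with $U(z)>0$ we have
\begin{align*}
h_1(S''\mid S'=z)&\ge\sum_i\lambda_i\,\E\Big[\log\frac{\sigma_i(X_i')}{\lambda_i^{k/2}}\ \Big|\ S'=z\Big]\\
&\ge-\sum_i\lambda_i\log\Big(\lambda_i^{k/2}\,\frac{(f_i^**G_i)(z)}{U(z)}\Big).
\end{align*}
The second step is Jensen's inequality, together with
\[
\E[\sigma_i(X_i')^{-1}\mid S'=z]=(f_i^**G_i)(z)/U(z).
\]
Now integrate against the probability measure $\nu$ with density proportional to $U^p$. By Lemma~\ref{lem:norms}, the integral of the left side is at most $k\log(16\,q_p(S))$. On the right side, Lemma~\ref{lem:key} gives
\[
\int\log\frac{f_i^**G_i}{U}\,d\nu\le\log\frac{\|f_i^**G_i\|_p}{\|U\|_p}\le-k\log\frac{c\,q_p(X_i)}{1+\eps^2}.
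\]
Since $q_p(X_i)/\sqrt{\lambda_i}=(\sum_lQ_p(X_l))^{1/2}$ for every $i$, the result follows.

\medskip\noindent\emph{The case $0<p<1/2$ and $m=2$.}
Here $\eps^2\ge n/(9k)$. By symmetry it suffices to show, for independent log-concave $X,Y$, that
\begin{equation}\label{eq:small}
q_p(X+Y)\ge\frac{k}{16e^3n}\,q_p(X).
\end{equation}
Write $\rho(\varphi)=\int\varphi/\int\varphi^*$. We first check that
\begin{equation}\label{eq:rho}
\rho(f^p)\le q_p(X)^k\le(4e)^k\rho(f^p).
\end{equation}
Let $\tau(x)=\int(f(x,w)/f^*(x))^p\,dw$, so that $p^k\tau\le\sigma\le\tau$ by \eqref{eq:A2}. With expectations taken under the density proportional to $(f^*)^p$,
\[
\rho(f^p)=\E\tau,\qquad q_p(X)^{k(1-p)}=\frac{\E\tau}{\E\sigma^p}.
\]
Jensen's inequality gives the left half of \eqref{eq:rho}. Next, \eqref{eq:revholder} with exponent $1$, applied to a multiple of $f^p$, reads $\E\tau^2\le4^k(\E\tau)^2$. By H\"older's inequality,
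\[
\E\tau^p\ge\frac{(\E\tau)^{2-p}}{(\E\tau^2)^{1-p}}\ge4^{-k(1-p)}(\E\tau)^p .
\]
Together with $p^{-p/(1-p)}\le e$, this gives the right half.

We now use a functional form of the Rogers--Shephard comparison of sections and projections \cite{RS}. Let $\theta=k/n$. For an integrable log-concave $\varphi$ with maximum $1$ and positive integral, put $\Lambda(\varphi)=\sup_x\int\varphi(x,w)^\theta\,dw$. Then
\begin{equation}\label{eq:Lambda}
(\theta/e)^k\Lambda(\varphi)\le\rho(\varphi)\le e^k\Lambda(\varphi).
\end{equation}
For the upper bound, use $\int\varphi\le\Lambda(\varphi)\int(\varphi^*)^{1-\theta}$, then \eqref{eq:A2} and $(1-\theta)^{-d}\le e^k$. For the lower bound, start from
\[
\varphi\big((1-\theta)(y,v)+\theta(x,w)\big)\ge\varphi(y,v)\,\varphi(x,w)^\theta .
\]
Integrate in $w$, maximize in $v$, integrate in $y$ and maximize in $x$. This yields $\int\varphi\ge(1-\theta)^d\theta^k\Lambda(\varphi)\int\varphi^*$, and proves \eqref{eq:Lambda}.

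Finally, let $g$ be the density of $Y$ and $u=f*g$. Let $y_0$ and $z_0$ be maximum points of $g$ and $u$. For $z\in\R^n$,
\begin{align*}
u\Big(\frac{z+y_0+z_0}2\Big)&=2^{-n}\int f\Big(\frac{z+z_0-y}2\Big)g\Big(\frac{y_0+y}2\Big)dy\\
&\ge2^{-n}\sqrt{f(z)g(y_0)}\int\sqrt{f(z_0-y)g(y)}\,dy\\
&\ge2^{-n}\sqrt{f(z)/\|f\|_\infty}\;\|u\|_\infty .
\end{align*}
So $\tilde u=(u/\|u\|_\infty)^p$ and $\tilde f=(f/\|f\|_\infty)^p$ satisfy $\tilde u(\frac{z+y_0+z_0}2)\ge2^{-n}\tilde f(z)$. It follows that $\Lambda(\tilde u)\ge4^{-k}\Lambda(\tilde f)$. Combining this with \eqref{eq:rho} and \eqref{eq:Lambda} proves \eqref{eq:small}.
\end{proof}

For small $\eps$ the constant is close to $1$. This follows from a comparison with the Shannon quotient.

\begin{theorem}[Orders close to one]\label{thm:near}
If $\eps\le1/5$, then every log-concave $X$ in $\R^n$ satisfies
\[
|\log Q_p(X)-\log Q_1(X)|\le C\eps .
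\]
Consequently, $c_p(n,k)\ge1-C\eps$ for all $p,n,k$.
\end{theorem}

\begin{proof}
Let $\imath=\log(F(X')/f(X))$, so that $\E\imath=k\log q_1(X)$. We first show that the fluctuations of $\imath$ are controlled by $k$ alone:
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(\imath-\E\imath)}\le Ck\lambda^2,\qquad|\lambda|\le1/4 .
\end{equation}
Let $(X',\xi)$ have law $\psi_s(x)\,dx\,d(s^k)$. By equimeasurability, $\imath$ has the same law as $\eta+\zeta$, where
\[
\eta=k\log\xi,\qquad\zeta=\log\frac{F(X')}{\xi^k\psi_\xi(X')}\ge0 .
\]
The density of $\xi$ is $s^{k-1}$ times a log-concave function. By \eqref{eq:A3}, for $|\lambda|\le1/2$,
\[
\frac{d^2}{d\lambda^2}\log\E e^{\lambda\eta}\le k^2(\log\Gamma)''\big(k(1+\lambda)\big)\le6k .
\]
In particular $\operatorname{Var}\eta\le6k$. Observe that $e^{-\zeta}$ is the conditional density of $\eta$ given $X'$, evaluated at $\eta$. Hence, with $T=(ke^t)^{1/3}$,
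\[
\mathbb P(\zeta\ge t)\le\mathbb P(|\eta-\E\eta|>T)+2Te^{-t}\le8k^{1/3}e^{-2t/3}.
\]
Thus $\E\zeta^2e^{\zeta/2}\le Ck$, and Taylor's formula gives $\log\E e^{\lambda\zeta}\le\lambda\E\zeta+Ck\lambda^2$ for $|\lambda|\le1/2$. The Cauchy--Schwarz inequality now yields \eqref{eq:mgf}.

Let $p\ne1$, and consider the weights of mean one
\[
\omega=\frac{f(X)^{p-1}}{\int f^p},\qquad\omega'=\frac{F(X')^{p-1}}{\int F^p}.
\]
We have $\log(\omega/\omega')=(1-p)(\imath-k\log q_p(X))$. Relative entropy is nonnegative, so $k\log q_p(X)$ lies between $\E[\omega\imath]$ and $\E[\omega'\imath]$. Since $p\in[2/3,3/2]$, \eqref{eq:A1} gives
\[
\E[\omega\log\omega]\le\log\E\omega^2\le n\log\frac{p^2}{2p-1}\le19k\eps^2,
\]
and the same holds for $\omega'$. Apply the Gibbs inequality $\E[\omega W]\le\E[\omega\log\omega]+\log\E e^W$ to $W=\pm\eps(\imath-\E\imath)$. By \eqref{eq:mgf} we get $|\E[\omega\imath]-\E\imath|\le Ck\eps$, and likewise for $\omega'$. This proves the first assertion. The second follows from Theorem~\ref{thm:fgr} when $\eps\le1/5$, and is trivial otherwise.
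\end{proof}

\section{Sharpness}

Adding an independent vector that is very wide in some coordinates has the effect of deleting them.

\begin{lemma}\label{lem:delete}
Let $p\ne1$ and let $X$ be bounded and log-concave. Let $Z$ be obtained by deleting $r$ of the first $d$ coordinates of $X$, where $0\le r<d$. Then $c_p(n,k)\le Q_p(Z)/Q_p(X)$, where both quotients refer to the last $k$ coordinates.
\end{lemma}

\begin{proof}
Write $X=(V,Z)$ with $V\in[-T,T]^r$. Let $Y=(Y_1,Y_2)$ be independent of $X$ and uniform on $[0,L]^r\times[0,t]^{n-r}$, and let $g$ be the density of $Z+Y_2$. The density of $X+Y$ at $(v,z)$ is at most $L^{-r}g(z)$. It equals this bound for $v\in[T,L-T]^r$ and vanishes for $v\notin[-T,L+T]^r$. Hence
\[
h_p(X+Y)=r\log L+h_p(Z+Y_2)+o(1)\qquad(L\to\infty).
\]
The same holds for the primed vectors, so $Q_p(X+Y)\to Q_p(Z+Y_2)$. As $t\to0$, this tends to $Q_p(Z)$: the densities converge almost everywhere, they are bounded by the supremum of the limiting density, and their convex supports converge. Now use $Q_p(X+Y)\ge c_p(n,k)Q_p(X)$.
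\end{proof}

\begin{theorem}[Optimality of the constant]\label{thm:sharp}
For all $1\le k<n$ and $p\in[0,\infty]$,
\[
c_p(n,k)\le\min\{1,\ 96^2\eps^{-4}\}.
\]
Moreover, along any sequence of triples $(p,n,k)$ with $n/k\to\infty$, we have $c_p(n,k)\to1$ if and only if $\eps\to0$.
\end{theorem}

\begin{proof}
The bound $c_p\le1$ follows from Lemma~\ref{lem:delete} with $r=0$, or from two identically distributed Gaussians if $p=1$. We may therefore assume $p\ne1$ and $n\ge4k$. Put $r=\lfloor n/(2k)\rfloor-1\ge n/(6k)$. Stacking $k$ independent copies of a vector, and appending independent coordinates to its primed part, leaves $Q_p$ unchanged. Thus $c_p(n,k)\le c_p(2r+2,1)$.

For $a>0$ and $0<b<1$, let $X$ be uniform on the polytope
\[
\big\{(v^+,v^-,u,w):\ 0\le w\le u\le b,\ \ v^+\in[0,1+au]^r,\ \ v^-\in[0,1-u]^r\big\}
\]
in $\R^{2r+2}$. Obtain $Z$ by deleting $v^+$ if $p<1$, and $v^-$ if $p>1$. For $p<\infty$, direct integration gives
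\begin{equation}\label{eq:example}
q_p(X)=M_{p-1}(u;\mu),\qquad q_p(Z)=M_{p-1}(u;\tilde\mu).
\end{equation}
Here $\mu$ and $\tilde\mu$ are the probability measures on $[0,b]$ with densities proportional to $u\gamma(u)$ and $u\tilde\gamma(u)$, where
\[
\gamma(u)=(1+au)^r(1-u)^r,\qquad
\tilde\gamma(u)=\begin{cases}(1+au)^{rp}(1-u)^r,&p<1,\\ (1+au)^r(1-u)^{rp},&p>1.\end{cases}
\]

Choose $a=1+\delta$ and $b=\delta/4$. Then $\gamma$ is nondecreasing on $[0,b]$, so
\[
q_p(X)\ge M_{-1}(u;\mu)=\frac{\int_0^bu\gamma}{\int_0^b\gamma}\ge\frac\delta8 .
\]
With $\hat p=\max\{1,p\}$, we have $(\log\tilde\gamma)'\le-r\hat p\delta$. So $\tilde\mu$ is stochastically dominated by the law of $(E_1+E_2)/(r\hat p\delta)$, where $E_1,E_2$ are independent standard exponentials. The mean of order $p-1$ of $E_1+E_2$ is at most $2\hat p$, whence $q_p(Z)\le2/(r\delta)$. Both estimates also hold for $p=\infty$, since $q_\infty(X)=b$ and $q_\infty(Z)=\max_{[0,b]}u(1-u)^r\le1/r$. Lemma~\ref{lem:delete} gives
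\[
c_p(n,k)\le\Big(\frac{16}{r\delta^2}\Big)^2\le\frac{96^2}{\eps^4}.
\]

For the last assertion, by this bound, Theorem~\ref{thm:near} and passing to subsequences, it remains to show that $\limsup c_p(n,k)<1$ when $\eps\to\eps_0\in(0,\infty)$. In that case $p\to1$ and $\sqrt r\,|p-1|\to t:=\sqrt2\,\eps_0$. Take $a=1$ and $b=1/2$, and substitute $u=y/\sqrt r$. Then $\gamma\to e^{-y^2}$ and $\tilde\gamma\to e^{-y^2-ty}$, with $\tilde\gamma\le\gamma\le e^{-y^2}$. By \eqref{eq:example} and dominated convergence,
\[
\log\frac{q_p(Z)}{q_p(X)}\longrightarrow\E_t\log y-\E_0\log y,
\]
where $\E_t$ refers to the density proportional to $ye^{-y^2-ty}$ on $(0,\infty)$. The limit is negative, because $\frac d{dt}\E_t\log y=-\operatorname{Cov}_t(y,\log y)<0$.
\end{proof}

\begin{remark}\label{rem:last}
\begin{enumerate}
\item Log-concavity cannot be dropped for any $p\in(0,\infty)\setminus\{1\}$, even in the plane. Let $X=(V,W)$ be uniform on $[-1,0]\times[0,1]$ with probability $1-t$, and uniform on $[0,T]\times[0,L]$ with probability $t$. Then
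\[
q_p(X)^{1-p}=\frac{(1-t)^p+t^p(TL)^{1-p}}{(1-t)^p+t^pT^{1-p}},
\]
so $q_p(X)\to L$ as $T^{1-p}\to\infty$. The entropy $h_p(W)$ does not depend on $T$ and tends to $0$ with $t$. The construction in Lemma~\ref{lem:delete} makes $q_p(X+Y)$ as close to $e^{h_p(W)}$ as we wish. Since $L$ is arbitrary, no positive constant works.

\item Some restriction on $(p,m)$ is needed in Theorem~\ref{thm:main}. When each $X_i'$ is independent of $X_i''$, the statement reduces to a R\'enyi EPI. The best constant valid there for all $m$ tends to $0$ with $p$ \cite{MM}.

\item Lemma~\ref{lem:delete} and Theorems~\ref{thm:main} and~\ref{thm:near} also bound the failure of submodularity. If $(U,V,W)$ is bounded and log-concave in $\R^n$, with $W\in\R^k$, then
\begin{multline*}
h_p(U,V,W)+h_p(U)-h_p(U,V)-h_p(U,W)\\
\le k\log(1+\eps^2)+Ck\min\{1,\eps\}.
\end{multline*}
The polytopes above show that the coefficient of the logarithm is optimal.
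\end{enumerate}
\end{remark}

\section{Volume inequalities}

We write $V(K_1,\dots,K_n)$ for the mixed volume, $K[i]$ for $i$ copies of $K$, and $B$ for the Euclidean unit ball. Up to a factor depending only on $n$ and $j$, $V_j(K)$ equals $V(K[j],B[n-j])$.

We need two known inequalities. The first is Fenchel's inequality \cite[Section 7.4]{Sch}. If $\langle K,L\rangle=V(K,L,\mathcal M)$ for a fixed list $\mathcal M$ of $n-2$ convex bodies, then
\begin{equation}\label{eq:fenchel}
2\langle K,L\rangle\langle K,B\rangle\langle L,B\rangle\ge\langle K,K\rangle\langle L,B\rangle^2+\langle L,L\rangle\langle K,B\rangle^2 .
\end{equation}
The second is a form of the reverse Khovanskii--Teissier inequality of Lehmann and Xiao \cite{LX}; see also \cite{HX}. We include its deduction from the algebraic statement, since we need additional bodies in the mixed volume.

\begin{lemma}\label{lem:rkt}
Let $0\le i\le n-1$, let $K,L$ be convex bodies in $\R^n$, and let $\mathcal M$ be a list of $n-i-1$ convex bodies. Then
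\[
V(K[i+1],\mathcal M)\,V(L[i],B,\mathcal M)\le(i+1)\,V(K,L[i],\mathcal M)\,V(K[i],B,\mathcal M).
\]
\end{lemma}

\begin{proof}
For $i=0$ this is an identity. For $i\ge1$, \cite[Theorem 1.1]{JL} states that nef divisors $D_1,D_2,D_3$ on a projective variety of dimension $i+1$ satisfy
\[
(D_1^{i+1})(D_2^i\cdot D_3)\le(i+1)(D_1\cdot D_2^i)(D_1^i\cdot D_3).
\]
Approximate all the bodies, including $B$, by rational polytopes, and add to each a small rational multiple of their sum. They then have a common normal fan. After a dilation they define very ample divisors on a complex projective toric variety, whose intersection numbers are $n!$ times the mixed volumes \cite[Section 5.4]{Ful}. By Bertini's theorem, general members of the linear systems attached to $\mathcal M$ cut out a variety of dimension $i+1$. Apply the displayed inequality on it, and pass to the limit.
\end{proof}

Let $\kappa_n$ be the best constant in \eqref{eq:proj}, and $\kappa_{n,j}$ the best constant in \eqref{eq:milman}, over convex bodies in $\R^n$.

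\begin{theorem}[Constants in the volume inequalities]\label{thm:vol}
For $2\le j\le n$,
\[
\frac2{j+2}\le\kappa_{n,j}\le\kappa_j\le\frac2j\Big(1+C\sqrt{\frac{\log j}j}\Big).
\]
Moreover, $\kappa_{n,3}=\kappa_3=3/4$ for every $n\ge3$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Put
\[
v_i=V(K[j-i],L[i],B[n-j]),\qquad u_i=V(K[j-1-i],L[i],B[n-j+1]),
\]
and let $\alpha=v_0/u_0$ and $\beta=v_j/u_{j-1}$. By multilinearity, \eqref{eq:milman} reads
\[
\sum_{i=0}^j\binom jiv_i\ge\kappa\,(\alpha+\beta)\sum_{i=0}^{j-1}\binom{j-1}iu_i .
\]
Lemma~\ref{lem:rkt} with $\mathcal M=(K[j-1-i],B[n-j])$ gives $\alpha u_i\le(i+1)v_i$. Exchanging $K$ and $L$ gives $\beta u_i\le(j-i)v_{i+1}$. Summing,
\[
(\alpha+\beta)\sum_{i=0}^{j-1}\binom{j-1}iu_i\le\sum_{i=0}^j\binom ji\Big(1+\frac{2i(j-i)}j\Big)v_i\le\frac{j+2}2\sum_{i=0}^j\binom jiv_i .
\]

For $j=3$, apply \eqref{eq:fenchel} with $\mathcal M=(K,B[n-3])$ and with $\mathcal M=(L,B[n-3])$:
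\[
v_1\ge\frac{\alpha u_1}2+\frac{v_2u_0}{2u_1},\qquad v_2\ge\frac{\beta u_1}2+\frac{v_1u_2}{2u_1}.
\]
Substituting each bound in the other, we get $v_1\ge\frac12\alpha u_1+\frac14\beta u_0$ and $v_2\ge\frac12\beta u_1+\frac14\alpha u_2$. Since $v_0=\alpha u_0$ and $v_3=\beta u_2$,
\[
v_0+3v_1+3v_2+v_3\ge\frac34(\alpha+\beta)(u_0+2u_1+u_2).
\]

\medskip\noindent\emph{The inequality $\kappa_{n,j}\le\kappa_j$.}
Intrinsic volumes are continuous and independent of the ambient dimension, so \eqref{eq:milman} in $\R^n$ implies the same inequality in $\R^j$. Let $T_t$ multiply the last coordinate of $\R^j$ by $t$. Then $V_j(T_tK)=t|K|$, and $V_{j-1}(T_tK)\to|PK|$ as $t\to0$. Applying \eqref{eq:milman} to $T_tK$ and $T_tL$ gives \eqref{eq:proj} in the limit.

\medskip\noindent\emph{Upper bounds.}
Write $j=2a+r$ with integers $a\ge1$ and $r\ge2$. Let $\Delta_a=\{x\in\R_+^a:|x|_1\le1\}$ and
\[
\Sigma=\{(s,w):s\in\Delta_{r-1},\ 0\le w\le s_1\},
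\]
so that $|\Sigma|=1/r!$ and $|P\Sigma|=1/(r-1)!$. In $\R^a\times\R^a\times\R^r$, consider the polytope
\[
K_t=\big\{(x,y,s,w):\ x\in\Delta_a,\ \ (s,w)\in(1-|x|_1)\Sigma,\ \ y\in[0,ts_1]^a\big\},
\]
and obtain $L_t$ by exchanging $x$ and $y$. An affine barycentric coordinate $\ell$ on $\Delta_N$ satisfies $\int_{\Delta_N}\ell^i=i!/(N+i)!$. Hence, for every $t>0$,
\[
\frac{|K_t|}{|PK_t|}=\frac{|L_t|}{|PL_t|}=\frac{\int_{\Delta_{a+r-1}}s_1^{a+1}}{\int_{\Delta_{a+r-1}}s_1^a}=\frac{a+1}j .
\]
As $t\to0$, the sum $K_t+L_t$ converges to the convex body
\[
A=\big\{(x,y,s,w):\ x,y\in\Delta_a,\ \ (s,w)\in(2-|x|_1-|y|_1)\Sigma\big\}.
\]
Expanding the powers of $(1-|x|_1)+(1-|y|_1)$, we find
\[
|A|=\frac1{j!}\sum_{i=a}^{j-a}\binom ji\le\frac{2^j}{j!},\qquad|PA|=\frac1{(j-1)!}\sum_{i=a}^{j-1-a}\binom{j-1}i .
\]
Therefore, if $N$ is binomial with parameters $j-1$ and $1/2$,
\[
\kappa_j\le\frac1{(a+1)\,\mathbb P(a\le N\le j-1-a)} .
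\]
For large $j$ take $a=\lfloor j/2-\sqrt{j\log j}\rfloor$. By Hoeffding's inequality the probability is at least $1-2j^{-2}$, and the stated bound follows. The remaining values of $j$ are covered by enlarging $C$, since the choice $K=L$ gives $\kappa_j\le1$.

For $j=3$ we use an example of the type in \cite{FGM}. The pyramid $K=\{(y,s,w):0\le y,w\le s\le1\}$ has $|K|/|PK|=2/3$. Adding a segment of length $T$ in the $y$ direction changes this quotient to $(\frac13+\frac T2)/(\frac12+T)$, which tends to $1/2$. Approximating the segment by convex bodies gives $\kappa_3\le3/4$.
\end{proof}

\begin{remark}
We have not determined $\kappa_j$ exactly for any $j\ge4$. For $j=4$, the proof above with $a=1$ and the exact value of $|A|$ gives $1/3\le\kappa_4\le7/12$. We also do not know whether $c_p(n,1)$ converges when $p=1+t/\sqrt n$ with $t\ne0$ fixed. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, all its limit points lie strictly between $0$ and $1$.
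\end{remark}

\appendix
\section{Basic properties of log-concave functions}

The Pr\'ekopa--Leindler inequality states that nonnegative measurable functions with $\varphi(\frac{x+y}2)\ge\sqrt{\varphi_0(x)\varphi_1(y)}$ satisfy $(\int\varphi)^2\ge\int\varphi_0\int\varphi_1$. Pr\'ekopa's theorem states that marginals, and hence convolutions, of log-concave functions are log-concave. See \cite{Sch}.

Let $g$ be log-concave on $\R^N$ with $0<\int g<\infty$. Then $g$ decays exponentially, so $Z(a)=\int g^a$ is finite for $a>0$. We have $a^NZ(a)=\int g(x/a)^a\,dx$, and the integrand is jointly log-concave in $(a,x)$. Thus $a^NZ(a)$ is log-concave in $a$, as observed in \cite{FMW}. In particular,
\begin{equation}\label{eq:A1}
\frac{Z(a)Z(2b-a)}{Z(b)^2}\le\Big(\frac{b^2}{a(2b-a)}\Big)^N,\qquad0<a<2b .
\end{equation}
If $\sup g=1$, we may assume $g(0)=1$ after a translation and a change on a null set. Then $g(x/a)^a$ is nondecreasing in $a$, so
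\begin{equation}\label{eq:A2}
Z(a)\le(b/a)^NZ(b),\qquad0<a\le b .
\end{equation}
Finally, Borell's reverse Lyapunov inequality \cite{Bor} (see also \cite{BM}) states that, for a log-concave $\Psi$ on $(0,\infty)$ with positive finite integral,
\begin{equation}\label{eq:A3}
t\longmapsto\frac1{\Gamma(t)}\int_0^\infty s^{t-1}\Psi(s)\,ds\quad\text{is log-concave on }(0,\infty).
\end{equation}
We used it together with $(\log\Gamma)''(t)\le t^{-1}+t^{-2}$.

\end{document}
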